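\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Zt}{\mathsf{Z}_t}
\newcommand{\Zq}{\mathsf{Z}_q}
\newcommand{\U}{\mathsf{U}}

\title{Network Coding alongside a Maximum Flow in Acyclic\\ Two-Unicast-Z and Two-Unicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two unicast sessions in a directed acyclic network with unit-capacity edges. One session runs at its min-cut $k$, and we ask whether the other can still have a positive rate. We treat the two-unicast-Z network, with either session at full rate, and the two-unicast network without side information. There are three main results.
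\begin{enumerate}
\item We give a necessary and sufficient graph condition, valid for every $k$ and testable in polynomial time. Its necessity covers nonlinear codes with vanishing error.
\item If the second session can have any positive rate, then a vector linear code gives it rate $1/k$ in a two-unicast-Z network, and $1/(2k)$ without side information. The first constant is optimal for every $k$, and the second is asymptotically optimal.
\item In contrast, when $k$ is part of the input, deciding whether a scalar linear code achieves $(k,1)$ is NP-hard, even if the unit-rate destination knows the other message.
\end{enumerate}
\end{abstract}

\section{Introduction}

A single unicast session can attain its min-cut by many different network codes. Zeng, Cadambe and M\'edard \cite{ZCM15} gave a linear-algebraic proof that such codes exist. They carried its method over to \emph{two-unicast-Z} networks, in which one of two destinations knows the message it does not want, and obtained an algorithm that achieves the rate pair $(1,1)$ whenever that pair is feasible.

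These two results suggest a question. Among all the codes that attain the min-cut $k$ of one session, is there one that also carries something for the other? We call the largest rate that the other session can obtain in this way the \emph{free rate}. It is the height of a corner of the capacity region. We determine exactly when it is positive, and show that a positive free rate is at least a constant multiple of $1/k$, however large the network is.

\subsection{Related Work}

\textbf{Small rates:} Wang and Shroff \cite{WS} characterized the feasibility of $(1,1)$; see also \cite{SD,WKT,ZCM15,FC}. If each source reaches its destination, the only obstruction is a generalized network sharing (GNS) cut \cite{KATW} consisting of one edge. This settles our question for $k=1$: the free rate is zero or at least one. Song et al.\ \cite{Song} characterized linear solvability at $(1,2)$ under an additional min-cut assumption. The closest work for larger rates is \cite{ZCM13}, which shows that the GNS bound decides $(k,1)$ in a special class of two-unicast-Z networks.

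\textbf{General rates:} The inner bounds of \cite{EF,HR,XZGH} give sufficient conditions for a positive free rate, and the GNS bound gives a necessary one. Kamath et al.\ \cite{KATW} showed that this bound is loose in general. Their crossfire network obeys $R_1+2R_2\le4$, an inequality of the kind that we derive for every network with zero free rate. They also showed that two-unicast is as hard as general multiple unicast. Fahim and Cadambe \cite{FC} proved that the GNS bound is loose and linear codes are insufficient even for two-unicast-Z networks. We know of no earlier criterion for a positive free rate that covers all acyclic networks for any $k\ge2$.

\textbf{Techniques:} Our code construction combines the algebraic framework of \cite{KM} with Rado's theorem \cite{Rado}, which was applied to single-session deterministic networks in \cite{YS}. The codes cancel interference inside the network, as in \cite{WKT,ZCM15}. The converse uses a standard inequality for interactive communication, familiar from secret key agreement \cite{Maurer,AC}. The hardness proof adapts the forbidden-pairs reduction of \cite{GMO}.

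\subsection{Contributions}

All our results concern directed acyclic graphs with unit-capacity edges, with parallel edges allowed.
\begin{enumerate}[(1)]
\item In Section \ref{sec:crit}, we define two vertex sets in terms of the minimum cuts of the full-rate session, and compute them in polynomial time. Theorem \ref{thm:main} states that they decide whether the free rate is positive.
\item In Section \ref{sec:ach}, we show that when the criterion holds, a linear code achieves $(k,1/k)$ in a two-unicast-Z network and $(k,1/(2k))$ in a two-unicast network.
\item In Section \ref{sec:conv}, we show that when it fails, the second rate is at most a network-dependent multiple of the rate that the first session gives up. Thus linear codes, although insufficient for capacity, suffice for a positive free rate.
\item In Section \ref{sec:more}, we show that $1/k$ is optimal and $1/(2k)$ is asymptotically optimal. We also prove the hardness result for scalar codes, and extend the criterion to a full-rate multicast session.
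\end{enumerate}

\section{Intuition Behind the Criterion}

Suppose that a linear code carries a message $W$ at full rate, together with one symbol $M$ of a second session from $s$ to $t$. Each edge $e$ then has two vectors attached to it. The vector $x_e$ is the coefficient of $M$ in the signal on $e$. The vector $y_e$ records how an error added on $e$ would change the symbol decoded at $t$.

Look at the support of $x$ downstream of a minimum cut of the first session. Suppose it has a connected piece that is not attached to $s$. Restricting $x$ to that piece gives a nonzero signal on the cut that is invisible at the first destination. But a minimum cut has no dimension to spare. So the support must be connected downstream of every minimum cut. Symmetrically, the support of $y$ must be connected upstream of every minimum cut. Finally, the numbers $\langle x_e,y_e\rangle$ form a field-valued flow from $s$ to $t$. The two supports must therefore share a path from $s$ to $t$, which may traverse some edges backwards.

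We prove that these are the only obstructions. To build a code, we prescribe $x$ and $y$ first and choose the local coding matrices afterwards. The prescription costs dimensions only at cuts that are not minimum, and a long enough block pays for them. A nonlinear code has no vectors $x$ and $y$, so in the converse two entropy estimates take their place.

\section{System Model}

Let $G=(V,E)$ be a directed acyclic multigraph with four distinct terminals $p,q,s,t$. The \emph{primary} message $W$ goes from $p$ to $q$, and the \emph{secondary} message $M$ goes from $s$ to $t$. They are independent and uniform. The min-cut from $p$ to $q$ is $k\ge1$. We study three settings:
\[
\Zt:\ t\text{ knows }W;\qquad \Zq:\ q\text{ knows }M;\qquad \U:\ \text{no side information}.
\]
The first two are the two-unicast-Z network of \cite{ZCM15}, with its first and its second session, respectively, as the primary one. Side information is used only for decoding. The \emph{view} of a destination consists of its incoming signals and its side information.

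In a code of block length $n$ over a finite alphabet, each edge $e$ carries a signal $Z_e$ of $n$ symbols. This is a function of the signals entering its tail and of any message generated there. Entropies are measured in symbols. The pair $(R_p,R_s)$ is \emph{achievable} if, for every $\epsilon>0$, some code has $H(W)\ge n(R_p-\epsilon)$, $H(M)\ge n(R_s-\epsilon)$ and average error probability at most $\epsilon$. The \emph{free rate} is
\[
R^*=\max\{R:(k,R)\text{ is achievable}\}.
\]

\subsubsection*{Normalization}
We assume that $p,s$ have no incoming edges, that $q,t$ have no outgoing edges, and that $|\Out(p)|=|\In(q)|=k$. In particular, there is no edge from $p$ to $t$ or from $s$ to $q$.

To arrange this, attach new terminals $p,q$ to the old ones by $k$ parallel edges each, and new terminals $s,t$ by $|E|$ parallel edges each. The capacity region does not change. The old terminals can simulate the new ones. Conversely, for $R_p<k$, the added edges can forward the two messages, the input of the old $t$, and the decision of the old $q$. In setting $\Zq$, the old $q$ instead forwards a random hash of its input, of length $nk$. Given $M$, there are no more possible inputs than values of $W$, so the hash identifies the input with high probability. The case $R_p=k$ follows by closure.

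\subsubsection*{Notations}
Vertices other than terminals are \emph{relays}. For $X\subseteq V$, let $G[X]$ be the induced subgraph. The words \emph{connected} and \emph{component} ignore edge directions, while \emph{reachable} respects them. Let $\kappa(X)$ be the number of components of $G[X]$ minus one. For $F\subseteq E$, write $Z_F=(Z_e)_{e\in F}$.

A \emph{cut} is a partition $(T,S)$ of $V$ with $p,t\in T$ and $q,s\in S$. We write $K$ for its set of edges from $T$ to $S$. Its \emph{slack} is $\sigma=|K|-k\ge0$, and it is \emph{tight} if $\sigma=0$. The cuts with $S=\{q,s\}$ and with $T=\{p,t\}$ are tight.

\section{The Criterion and the Vertex Reduction Algorithm}\label{sec:crit}

\subsection{Preliminaries}

\begin{definition}
A vertex set $X\ni s$ is \emph{spreading} if each of its vertices is reachable from $s$ in $G[X]$, and $G[X\cap S]$ is connected for every tight cut $(T,S)$.

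A vertex set $Y\ni t$ is \emph{collecting} if each of its vertices can reach $t$ in $G[Y]$, and $G[Y\cap T]$ is connected for every tight cut $(T,S)$.
\end{definition}

The set $\{s\}$ is spreading, and a union of spreading sets is spreading. Hence there is a largest spreading set $X^*$. Likewise, there is a largest collecting set $Y^*$. Reversing all edges and exchanging $p\leftrightarrow q$, $s\leftrightarrow t$ exchanges the two notions. A spreading set excludes $p$ by reachability, and excludes $q$ by the cut $S=\{q,s\}$. Thus $p,q\notin X^*\cup Y^*$.

\begin{theorem}\label{thm:main}
Consider a normalized acyclic network with unit-capacity edges, and the condition in the following table.
\begin{center}
\begin{tabular}{|c|l|c|}\hline
Setting & Condition & $n$\\ \hline
$\Zt$ & $t\in X^*$ & $k$\\
$\Zq$ & $s\in Y^*$ & $k$\\
$\U$ & $s$ and $t$ lie in one component of $G[X^*\cap Y^*]$ & $2k$\\ \hline
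\end{tabular}
\end{center}
\begin{enumerate}[(a)]
\item If the condition holds, then a linear code of block length $n$ achieves $(k,1/n)$ with zero error, over every finite field with more than $2n|E|$ elements.
\item If it fails, then every achievable pair satisfies $R_s\le 2|V|\,(k-R_p)$. In particular, $R^*=0$.
\end{enumerate}
\end{theorem}

\subsection{Vertex reduction}

To compute $X^*$, start with $X=V\setminus\{q\}$, and apply the following steps until neither deletes a vertex.
\begin{description}
\item[Reachability step.] Delete the vertices that are not reachable from $s$ in $G[X]$.
\item[Cut step.] Choose a tight cut for which $G[X\cap S]$ is disconnected. Delete all components of $G[X\cap S]$ that do not contain $s$.
\end{description}
To compute $Y^*$, start with $Y=V\setminus\{p\}$ and use the reversed steps. These delete the vertices that cannot reach $t$ in $G[Y]$, or the components of $G[Y\cap T]$ that do not contain $t$. Appendix \ref{app:prop} proves two properties.
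\begin{description}
\item[Property (i)] The procedures end at $X^*$ and $Y^*$, each after at most $|V|-2$ cut steps.
\item[Property (ii)] At most $k$ edges leave $X^*$, and at most $k$ edges enter $Y^*$.
\end{description}

All our examples are built from \emph{chains}, which are paths
\[
p\to a_i\to u_i\to v_i\to c_i\to q,\qquad i=1,\dots,k.
\]
We call $u_i\to v_i$ the \emph{middle edge} of chain $i$. The next two examples start from two chains and the edges $s\to u_i$, $v_i\to t$ for $i=1,2$.

\begin{example}
Add the edge $a_1\to c_2$. The cut-set and GNS bounds allow $(2,1)$ in setting $\Zt$. The algorithm first deletes $p,a_1,a_2$. The tight cut $S=\{q,s,v_1,c_1\}$ then deletes $v_1,c_1$. The tight cut $T=\{p,t,a_2,u_2\}$ deletes $v_2,c_2$. Now $t$ is unreachable, so $R^*=0$.
\end{example}

\begin{example}
Add instead $s\to c_1$ and $a_2\to t$. Then $X^*=\{s,u_1,v_1,c_1,u_2,t\}$ and $Y^*=\{t,v_2,u_2,a_2,v_1,s\}$. Their intersection spans only the edges $s\to u_2$ and $v_1\to t$. Hence $R^*=0$ in setting $\U$, although side information at either destination makes it positive.
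\end{example}

\subsubsection*{Complexity}
Fix a maximum flow from $p$ to $q$. A cut is tight exactly when no residual edge goes from $T$ to $S$ \cite{PQ}. Let $S_v$ be the set of vertices that can reach $\{v,q,s\}$ in the residual graph. If any tight cut has $v\in S$, then $S_v$ is the smallest such $S$. A vertex $v$ that is separated from $s$ in $G[X\cap S]$ is also separated from $s$ in $G[X\cap S_v]$. So each cut step needs to examine at most $|V|$ cuts. In a graph without isolated vertices, the total time is $O(k|E|+|V|^2|E|)$.

\section{Achievability}\label{sec:ach}

\subsection{Preliminary Lemmas}

The definitions of $X^*$ and $Y^*$ mention only tight cuts. Our first lemma controls all other cuts.

\begin{lemma}\label{lem:count}
Every cut of slack $\sigma$ satisfies $\kappa(X^*\cap S)\le k\sigma$ and $\kappa(Y^*\cap T)\le k\sigma$.
\end{lemma}
\begin{proof}
By reversal it suffices to treat $X^*$, and we may assume $\sigma\ge1$. Let $C_1,\dots,C_r$ be the components of $G[X^*\cap S]$ that do not contain $s$. A directed path from $s$ in $G[X^*]$ can enter $C_i$ only by an edge of $K$. Hence $r\le k+\sigma$.

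Suppose that $r=k+\sigma$. Then each $C_i$ receives exactly one edge of $K$, and there are no other edges in $K$. Put $S'=S\setminus\bigcup_iC_i$. Every edge entering $S'$ comes from some $C_i$, and therefore leaves $X^*$. Let $J$ be the set of indices $i$ for which $C_i$ sends an edge to $S'$. Property (ii) gives $|J|\le k$. Exactly $|J|$ edges enter $S''=S'\cup\bigcup_{i\in J}C_i$. Thus $|J|=k$, and $S''$ defines a tight cut with $\kappa(X^*\cap S'')=k$. This contradicts the definition of $X^*$.

Therefore $r\le k+\sigma-1\le k\sigma$.
\end{proof}

The next lemma is Rado's theorem \cite{Rado}, applied modulo $L$ to a family containing $d_v$ copies of each $A_v$.

\begin{lemma}\label{lem:rado}
Let $L$ and finitely many $A_v$ be subspaces of a finite-dimensional vector space, and let $d_v\ge0$ be integers. Suppose that, for every index set $J$,
\[
\dim\Bigl(L+\sum_{v\in J}A_v\Bigr)\ge\dim L+\sum_{v\in J}d_v .
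\]
Then one can choose $d_v$ vectors from each $A_v$ so that all the chosen vectors are linearly independent modulo $L$.
\end{lemma}

Given linear encoding maps at the relays, call $z\in(\F^n)^E$ a \emph{state} if it obeys all of them. Any assignment on $\Out(p)\cup\Out(s)$ extends to exactly one state.

\begin{lemma}\label{lem:code}
Let $X$ be spreading and $Y$ collecting, and suppose that
\begin{equation}\label{eq:budget}
\kappa(X\cap S)+\kappa(Y\cap T)\le n\sigma\qquad\text{for every cut.}
\end{equation}
Let $|\F|>2n|E|$. Let $x,y\in(\F^n)^E$ be nonzero exactly on the edges of $G[X]$ and $G[Y]$, respectively. Suppose that $\sum_{e\in\In(v)}\langle x_e,y_e\rangle=\sum_{e\in\Out(v)}\langle x_e,y_e\rangle$ at every relay $v$. Then there are linear maps at the relays such that:
\begin{enumerate}[(i)]
\item $x$ is a state;
\item every state $z$ satisfies $\sum_{e\in\Out(s)}\langle z_e,y_e\rangle=\sum_{e\in\In(t)}\langle z_e,y_e\rangle$;
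\item the only state that vanishes on $\Out(s)\cup\In(q)$ is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
For a relay $v$, let $A_v$ be the space of linear forms in $z$ that involve only the edges at $v$ and vanish at $z=x$. By assumption, it contains
\[
\lambda_v(z)=\sum_{e\in\In(v)}\langle z_e,y_e\rangle-\sum_{e\in\Out(v)}\langle z_e,y_e\rangle .
\]
Put $d_v=n|\Out(v)|-1$ if $v\in Y$, and $d_v=n|\Out(v)|$ otherwise. We impose $n|\Out(v)|$ equations at $v$, namely the vanishing of $d_v$ forms chosen from $A_v$ and, if $v\in Y$, of $\lambda_v$.

The vector $x$ solves these equations, which gives (i). Since $\lambda_v=0$ for $v\notin Y$, and $y$ vanishes on the edges at $p$ and $q$, summing $\lambda_v(z)=0$ over all relays gives (ii). We must choose the forms so that the equations at each relay determine its outputs from its inputs, and so that (iii) holds. Each requirement is the nonvanishing of a determinant. We show that each can be met separately.

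\emph{Local determinants.} Either $x$ vanishes on all edges at $v$, or it is nonzero on an incoming edge. In both cases, every form in the outgoing coordinates extends to a member of $A_v$. If $v\in Y$, then $y$ is nonzero on an outgoing edge, so the outgoing part of $\lambda_v$ is nonzero. We can therefore choose the forms so that their outgoing parts, with that of $\lambda_v$ when $v\in Y$, are a basis.

\emph{Global determinant.} Add the equations $z_e=0$ for $e\in\Out(s)\cup\In(q)$. Since $|\In(q)|=|\Out(p)|$, we have $n|E|$ equations in $n|E|$ unknowns. Let $L$ be the span of the added coordinate forms and of the $\lambda_v$ for relays $v\in Y$. These are $n|E|-\sum_vd_v$ forms. For a set $J$ of relays, let $N_J$ be the common kernel of $L+\sum_{v\in J}A_v$. We claim that
\begin{equation}\label{eq:dim}
\dim N_J\le\sum_{\text{relays }v\notin J}d_v .
\end{equation}

Take the cut with $S=J\cup\{q,s\}$, and let $z\in N_J$. On the edges at any $v\in S$, we have $z=\mu_vx$ for a scalar $\mu_v$, with $\mu_s=\mu_q=0$. These scalars are constant on each component of $G[X\cap S]$. Also, $x$ vanishes on the edges at any vertex outside $X$. So the restriction of $N_J$ to the edges meeting $S$ has dimension at most $\kappa(X\cap S)$.

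A vector in the kernel of this restriction is supported on the edges of $G[T]$; let $m$ be their number. It satisfies $\lambda_v(z)=0$ for $v\in(Y\cap T)\setminus\{t\}$. The forms $\langle z_e,y_e\rangle$, for $e$ in $G[Y\cap T]$, are independent. In terms of them, these equations are given by the signed incidence matrix of $G[Y\cap T]$ with row $t$ removed. Its rank is $|Y\cap T|-1-\kappa(Y\cap T)$. By \eqref{eq:budget},
\begin{align*}
\dim N_J&\le\kappa(X\cap S)+nm-(|Y\cap T|-1)+\kappa(Y\cap T)\\
&\le n(m+\sigma)-(|Y\cap T|-1).
\end{align*}
The relays in $T$ have $m+|K|-k=m+\sigma$ outgoing edges in total, and $|Y\cap T|-1$ of these relays lie in $Y$. This proves \eqref{eq:dim}.

Taking $J=\varnothing$ shows that $\dim L=n|E|-\sum_vd_v$. Then \eqref{eq:dim} is the hypothesis of Lemma \ref{lem:rado}, which gives a choice of forms making the whole system nonsingular.

Each determinant is thus a nonzero polynomial in the coordinates of the chosen forms, taken in fixed bases of the $A_v$. Their product has degree at most $2\sum_vd_v\le2n|E|<|\F|$, so it is nonzero at some point.
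\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Let $p$ send $W\in\F^{nk}$ uncoded on its $k$ edges, and let $M\in\F$. In each setting we apply Lemma \ref{lem:code}, with \eqref{eq:budget} supplied by Lemma \ref{lem:count}. By conclusion (iii), $q$ can decode once the contribution of $M$ to its input is absent or known.

\textbf{Setting $\Zt$.} Take $n=k$, $X=X^*$, $Y=\{t\}$ and $y=0$. Choose any $x$ with the required support. The source $s$ sends $Mx_e$ on each outgoing edge $e$. By (i), the contribution of $M$ to the whole network is $Mx$. This vanishes on $\In(q)$. Since $t\in X^*$, the vector $x$ is nonzero on an edge entering $t$. So $t$ decodes after subtracting the contribution of $W$.

\textbf{Setting $\Zq$.} Take $n=k$, $X=\{s\}$, $Y=Y^*$ and $x=0$. Choose any $y$ with the required support. Since $s\in Y^*$, some $e\in\Out(s)$ has $y_e\ne0$. The source sends $M\xi$ on $e$, where $\langle\xi,y_e\rangle=1$, and zero on its other edges. By (ii), $t$ recovers $M$. The destination $q$ subtracts the contribution of $M$.

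\textbf{Setting $\U$.} Take $n=2k\ge2$, $X=X^*$ and $Y=Y^*$. Choose a simple undirected path from $s$ to $t$ in $G[X^*\cap Y^*]$. Let $\phi_e$ be $1$ on its forward edges, $-1$ on its backward edges, and $0$ elsewhere. On their respective supports, put
\[
x_e=(1,0,0,\dots,0),\qquad y_e=(\phi_e,1,0,\dots,0).
\]
Then $\langle x_e,y_e\rangle=\phi_e$ on every edge, and this quantity is conserved at relays. The source $s$ sends $Mx_e$. As before, $M$ contributes nothing at $q$. By (ii), $t$ obtains $M\sum_{e\in\Out(s)}\phi_e=M$. \qed

\medskip
The construction is efficient. If the forms in Lemma \ref{lem:code} are chosen uniformly at random, it fails with probability at most $2n|E|/|\F|$, by the Schwartz--Zippel lemma.

\section{The Converse}\label{sec:conv}

Fix an arbitrary code of block length $n$. Define
\[
\delta=nk-I(W;\text{view of }q),\qquad \Delta(F)=n|F|-H(Z_F\mid M).
\]
The function $\Delta$ is nonnegative and nondecreasing in $F$. For a tight cut, the view of $q$ is a function of $(Z_K,M)$, and $I(W;Z_K,M)=H(Z_K\mid M)$. Hence
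\begin{equation}\label{eq:tight}
\Delta(K)\le\delta .
\end{equation}
For disjoint edge sets $F,F'$, the bound $H(Z_F)\le n|F|$ gives
\begin{equation}\label{eq:indep}
I(Z_F;Z_{F'},M)\le\Delta(F\cup F')-\Delta(F').
\end{equation}

\subsection{Proof Overview}

We follow the vertex reduction algorithm. Claim \ref{cl:x} shows that, unless $q$ knows $M$, the signals outside $G[X^*]$ are nearly functions of $W$. Claim \ref{cl:y} shows that the signals entering $Y^*$ are nearly uniform and independent of $M$. In both claims, a reachability step costs nothing and a cut step costs at most $\delta$. The main tool is the following form of the fact that conditioning on a conversation cannot increase the dependence between its two parties \cite{Maurer,AC}.

\begin{lemma}\label{lem:talk}
Let $\alpha,\beta$ and $\Pi=(\pi_1,\dots,\pi_r)$ be random variables. Suppose that $\pi_j$ is a function of $(\alpha,\pi_{<j})$ for $j\in J$, and of $(\beta,\pi_{<j})$ otherwise. Then
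\[
I(\alpha;\beta\mid\Pi)+\sum_{j\in J}I(\pi_j;\beta\mid\pi_{<j})\le I(\alpha;\beta).
\]
\end{lemma}
\begin{proof}
By the chain rule, $I(\alpha;\beta\mid\pi_{<j})-I(\alpha;\beta\mid\pi_{\le j})$ equals $I(\pi_j;\beta\mid\pi_{<j})$ for $j\in J$. For other $j$, it equals $I(\pi_j;\alpha\mid\pi_{<j})\ge0$. Sum over $j$.
\end{proof}

Fix a topological order of the edges. We apply the lemma to disjoint vertex sets $C,D$ that do not contain $p$. Their \emph{conversation} $\Pi$ lists, in this order, the signals on all edges between them, in both directions. The inputs $\alpha$ and $\beta$ contain the signals entering $C$ and $D$, respectively, from outside $C\cup D$. If one of the sets contains $s$, its input must also contain $M$.

\begin{lemma}\label{lem:invert}
Let $(T,S)$ be tight, and let $C\subseteq S\setminus\{q,s\}$. Let $\alpha$ be the signals from $T$ to $C$, and let $\Pi$ be the conversation between $C$ and $S\setminus C$. Then $H(\alpha\mid\Pi)\le\delta$.
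\end{lemma}
\begin{proof}
Let $\beta$ consist of $M$ and the remaining signals of $K$. Lemma \ref{lem:talk} and \eqref{eq:indep} give
\[
I(\alpha;\beta\mid\Pi)\le nk-H(Z_K\mid M).
\]
The variable $\alpha$ is a function of $(W,M)$, the conversation is a function of $(\alpha,\beta)$, and the view of $q$ is a function of $(\beta,\Pi)$. Therefore
\begin{align*}
H(\alpha\mid\beta,\Pi)&=H(W\mid\beta,\Pi)-H(W\mid\alpha,\beta)\\
&\le H(W\mid\text{view of }q)-H(W)+H(Z_K\mid M).
\end{align*}
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{claim}\label{cl:x}
In settings $\Zt$ and $\U$, the set $F$ of edges with an endpoint outside $X^*$ satisfies $H(Z_F\mid W)\le|V|\delta$.
\end{claim}
\begin{proof}
Define $F$ in the same way for the current set $X$ of the algorithm. Initially $Z_F=Z_{\In(q)}$ is the view of $q$, so $H(Z_F\mid W)\le\delta$.

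In a reachability step, the deleted set does not contain $s$, and all edges entering it are already in $F$. The new signals are therefore functions of $(W,Z_F)$.

In a cut step, let $C$ be the deleted set. An edge between $C$ and $S\setminus C$ has an endpoint outside $X$, because $C$ is a union of components of $G[X\cap S]$. So the conversation $\Pi$ of Lemma \ref{lem:invert} is part of $Z_F$. The signals on all edges meeting $C$ are functions of $(\alpha,\Pi)$. Hence $H(Z_F\mid W)$ increases by at most $H(\alpha\mid\Pi)\le\delta$. Property (i) completes the proof.
\end{proof}

\begin{claim}\label{cl:y}
In all three settings, the set $F$ of edges entering $Y^*$ satisfies $\Delta(F)\le|V|\delta$.
\end{claim}
\begin{proof}
Define $F$ in the same way for the current set $Y$. Initially $F=\Out(p)$, so $\Delta(F)\le\delta$ by \eqref{eq:tight}. A set deleted in a reachability step sends no edge to the rest of $Y$, so such a step can only shrink $F$.

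Consider a cut step that uses the tight cut $(T,S)$ to delete $C\subseteq T$. Put $D=Y\setminus C$. Split $F$ into $F_C$ and $F_D$ according to the heads of its edges, and let $P$ be the set of edges from $C$ to $D$. The step replaces $F$ by $P\cup F_D$. Let $\Pi$ be the conversation between $C$ and $D$, with inputs $\alpha=Z_{F_C}$ and $\beta=(Z_{F_D},M)$.

Every edge between $C$ and $D$ has its $D$-endpoint in $S$. In particular, $P\subseteq K$. For $e\in P$, the earlier part $\Pi_{<e}$ of the conversation involves only edges of $K$ and edges with tails in $S$. It is therefore a function of $M$ and of the signals $Z_{K,<e}$ on earlier edges of $K$. Now
\[
\Delta(K)=\sum_{e\in K}\bigl(n-H(Z_e\mid M,Z_{K,<e})\bigr)
\]
is a sum of nonnegative terms. So \eqref{eq:tight} gives $\sum_{e\in P}H(Z_e\mid\Pi_{<e})\ge n|P|-\delta$. By Lemma \ref{lem:talk},
\[
H(Z_P\mid\beta)\ge\sum_{e\in P}H(Z_e\mid\beta,\Pi_{<e})\ge n|P|-\delta-I(\alpha;\beta).
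\]
By \eqref{eq:indep}, $I(\alpha;\beta)\le\Delta(F)-\Delta(F_D)$. Consequently
\[
\Delta(P\cup F_D)=\Delta(F_D)+n|P|-H(Z_P\mid\beta)\le\Delta(F)+\delta .
\]
Property (i) again completes the proof.
\end{proof}

\begin{claim}\label{cl:t}
If the condition of Theorem \ref{thm:main} fails, then $I(M;\text{\rm view of }t)\le2|V|\delta$.
\end{claim}
\begin{proof}
In setting $\Zt$, we have $t\notin X^*$. The information in question equals $H(Z_{\In(t)}\mid W)$, and Claim \ref{cl:x} applies.

In the other settings, let $F$ be the set of edges entering $Y^*$. If $s\notin Y^*$, then the view of $t$ is a function of $Z_F$, and $I(M;Z_F)\le\Delta(F)\le|V|\delta$. This covers setting $\Zq$.

It remains to treat setting $\U$ with $s\in Y^*$. Let $C$ be the component of $s$ in $G[X^*\cap Y^*]$, and put $D=Y^*\setminus C$, so that $t\in D$. Split $F$ into $F_C$ and $F_D$ as before. Let $\Pi$ be the conversation between $C$ and $D$, with inputs $\alpha=(Z_{F_C},M)$ and $\beta=Z_{F_D}$. Every edge of the conversation has its $D$-endpoint outside $X^*$. Since $M$ and $W$ are independent, Claim \ref{cl:x} gives
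\[
I(M;\Pi)\le H(\Pi\mid W)\le|V|\delta .
\]
Lemma \ref{lem:talk}, \eqref{eq:indep} and Claim \ref{cl:y} give
\[
I(M;\beta\mid\Pi)\le I(\alpha;\beta)\le\Delta(F)\le|V|\delta .
\]
The view of $t$ is a function of $(\beta,\Pi)$, so the claim follows by addition.
\end{proof}

Along a sequence of codes achieving $(R_p,R_s)$, Fano's inequality gives $\limsup\delta/n\le k-R_p$ and $\liminf I(M;\text{view of }t)/n\ge R_s$. Claim \ref{cl:t} now proves Theorem \ref{thm:main}(b). \qed

\section{Tightness, Scalar Codes and Multicast}\label{sec:more}

To give a group of chains a common \emph{spare edge}, add a new edge $g\to h$, together with edges $a_i\to g$ and $h\to c_i$ for each chain $i$ in the group. This gadget is used in the next two theorems. The first is proved in Appendix \ref{app:tight}.

\begin{theorem}\label{thm:tight}
\begin{enumerate}[(a)]
\item For every $k\ge1$, some network with primary min-cut $k$ has $R^*=1/k$ in all three settings.
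\item For every $k\ge5$, some network with primary min-cut $k$ has $R^*=1/(2k-8)$ in setting $\U$.
\end{enumerate}
\end{theorem}

The algorithm of \cite{ZCM15} produces scalar linear codes, that is, codes with $n=1$. The next result is an obstacle to extending its guarantee from $(1,1)$ to $(k,1)$.

\begin{theorem}
In settings $\Zt$ and $\U$, with $k$ part of the input, it is NP-hard to decide whether a scalar linear code achieves $(k,1)$ with zero error. The field may be fixed or left free.
\end{theorem}
\begin{proof}
Take a 3-CNF formula with $m$ clauses and at least one pair of complementary literals. Create vertices $s=w_0,w_1,\dots,w_m=t$. For each literal occurrence in clause $j$, create a separate path from $w_{j-1}$ to $w_j$. For each pair of complementary occurrences, create two chains with their own common spare edge. Splice one of the two middle edges into the path of each occurrence. The graph is acyclic, and $k$ is the number of chains.

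If the formula is satisfiable, route $M$ through true literals. This uses at most one middle edge in each pair of chains. The displaced primary symbol takes the spare edge.

Conversely, suppose a scalar linear code exists. The $k$ symbols entering $q$ must be independent linear forms in $W$ alone. The coefficient of $M$ is nonzero along some path from $s$ to $t$, and this path selects one occurrence from each clause. If it uses the middle edge of chain $i$, then $c_i$ cannot cancel $M$. So $c_i$ must output a multiple of the symbol on the spare edge. By independence, this cannot happen for both chains of a pair. The selected literals are therefore consistent, and they satisfy the formula.
\end{proof}

Finally, let the primary session be a multicast to $q_1,\dots,q_r$, with capacity $k$. Normalize each $q_j$ to have $k$ incoming edges. A cut now has $s$ and exactly one $q_j$ in $S$, and the other terminals in $T$. Define $X^*$ and $Y^*$ using the tight cuts of all destinations. They are again computable in polynomial time.

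\begin{theorem}
For a multicast primary session, Theorem \ref{thm:main} holds in setting $\Zt$ with $n=k+1$, and in setting $\U$ with $n=2k+2$, with the field-size bound replaced by $(r+1)n|E|$.
\end{theorem}
\begin{proof}
The first paragraph of the proof of Lemma \ref{lem:count} bounds each $\kappa$ by $k+\sigma\le(k+1)\sigma$ when $\sigma\ge1$. This gives \eqref{eq:budget}. In Lemma \ref{lem:code} there is one global determinant for each $q_j$. Each is nonzero by the same count, and we multiply all of them with the local determinants.

For the converse, take the largest $\delta$ over the destinations. The computation of $X^*$ starts from $V\setminus\{q_1,\dots,q_r\}$, at a cost of $r\delta$ in Claim \ref{cl:x}, and takes fewer than $|V|-r$ cut steps. Each cut step in Claims \ref{cl:x} and \ref{cl:y} involves only one destination, so its proof is unchanged. So is the proof of Claim \ref{cl:t}.
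\end{proof}

\section{Conclusion}

In an acyclic unit-capacity network, the minimum cuts of a session determine whether a second session can be added at no cost to it. When it can be added, linear codes guarantee it a rate that depends only on the first session's min-cut.

We have not determined the value of a positive free rate in general. Without side information, the best guarantee lies between $1/(2k)$ and $1/(2k-8)$ for $k\ge5$, and we do not know it exactly. It would also be interesting to replace the factor $2|V|$ in the converse by a function of $k$, and to treat networks with cycles.

\begin{thebibliography}{99}\small
\bibitem{ZCM15} W. Zeng, V. R. Cadambe and M. M\'edard, ``Alignment based network coding for two-unicast-Z networks,'' arXiv:1502.00656, 2015.
\bibitem{WS} C.-C. Wang and N. B. Shroff, ``Pairwise intersession network coding on directed networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
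\bibitem{SD} S. Shenvi and B. K. Dey, ``A simple necessary and sufficient condition for the double unicast problem,'' arXiv:0909.5268, 2009.
\bibitem{WKT} I.-H. Wang, S. U. Kamath and D. N. C. Tse, ``Two unicast information flows over linear deterministic networks,'' arXiv:1105.6326, 2011.
\bibitem{FC} M. Fahim and V. R. Cadambe, ``Linear network coding for two-unicast-Z networks: A commutative algebraic perspective and fundamental limits,'' arXiv:1705.02704, 2017.
\bibitem{KATW} S. Kamath, V. Anantharam, D. Tse and C.-C. Wang, ``The two-unicast problem,'' arXiv:1506.01105, 2015.
\bibitem{Song} W. Song, R. Feng, K. Cai and J. Zhang, ``Network coding for two-unicast with rate (1,2),'' \emph{Proc. IEEE ISIT}, 2012.
\bibitem{ZCM13} W. Zeng, V. R. Cadambe and M. M\'edard, ``On the tightness of the generalized network sharing bound for the two-unicast-Z network,'' \emph{Proc. IEEE ISIT}, 2013.
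\bibitem{EF} E. Erez and M. Feder, ``Improving the multicommodity flow rate with network codes for two sources,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 27, 2009.
\bibitem{HR} S. Huang and A. Ramamoorthy, ``An achievable region for the double unicast problem based on a minimum cut analysis,'' arXiv:1111.0595, 2011.
\bibitem{XZGH} X. Xu, Y. Zeng, Y. L. Guan and T. Ho, ``On the capacity region of two-user linear deterministic interference channel and its application to multi-session network coding,'' arXiv:1207.1986, 2012.
\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{Rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.
\bibitem{YS} S. M. S. Tabatabaei Yazdi and S. A. Savari, ``A max-flow/min-cut algorithm for linear deterministic relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
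\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{GMO} H. N. Gabow, S. N. Maheshwari and L. J. Osterweil, ``On two problems in the generation of program test paths,'' \emph{IEEE Trans. Softw. Eng.}, vol. SE-2, 1976.
\bibitem{PQ} J.-C. Picard and M. Queyranne, ``On the structure of all minimum cuts in a network and applications,'' \emph{Math. Programming Study}, vol. 13, 1980.
\end{thebibliography}

\appendix

\section{Proof of Properties (i) and (ii)}\label{app:prop}

By reversal, it suffices to treat $X^*$.

\emph{Property (i):} Initially $X^*\subseteq X$. Neither step deletes a vertex of $X^*$, since the paths required by its definition remain available inside $X$. The final set is spreading, so it equals $X^*$. Each cut step deletes a vertex, and $s$ is never deleted. This gives the bound on the number of steps.

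\emph{Property (ii):} Initially exactly $k$ edges leave $X$. A reachability step creates no new leaving edge. Suppose a cut step deletes $C$. Every new leaving edge goes from $T$ to $C$. Every edge from $C$ to $S\setminus C$ was a leaving edge and ceases to be one. Moving $C$ from $S$ to $T$ cannot reduce the size of a tight cut, so there are at least as many edges from $C$ to $S\setminus C$ as from $T$ to $C$. Hence the number of leaving edges never increases. \qed

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

Write $B_i$, $Z_i$ and $O_i$ for the signals on the first, middle and last edges of chain $i$. Write $\Gamma$ for the signal on the spare edge, which is a function of $W$.

For the upper bounds, take a sequence of codes achieving $(k,R)$, so that $\delta/n\to0$. We divide all entropies by $n$, and write $\approx$ and $\lesssim$ for relations that hold up to vanishing terms. By \eqref{eq:tight}, the signals on a tight cut are asymptotically uniform, and asymptotically independent of each other and of $M$. This applies in particular to $B_1,\dots,B_k$ and to $O_1,\dots,O_k$.

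\subsection*{Part (a)}

Give all $k$ chains one spare edge. Add the edges $s\to u_1$, $v_i\to u_{i+1}$ for $i<k$, and $v_k\to t$. If each chain diverts a fraction $1/k$ of its flow to the spare edge, then $M$ can be routed through the middle edges at rate $1/k$.

In setting $\Zt$, the pair $(W,Z_i)$ determines the view of $t$, so $H(Z_i\mid W)\gtrsim R$. Also, $O_i$ is a function of $(Z_i,\Gamma)$, and $H(O_i\mid W)\approx0$ by Claim \ref{cl:x}. Hence
\[
H(O_i\mid\Gamma)\approx I(O_i;W\mid\Gamma)\le I(Z_i;W)\lesssim1-R .
\]
Thus $k\approx H(O_1,\dots,O_k)\le H(\Gamma)+\sum_iH(O_i\mid\Gamma)\lesssim1+k(1-R)$, which gives $R\le1/k$.

In setting $\Zq$, the view of $t$ is a function of $Z_i$ and $(B_{i+1},\dots,B_k)$. The latter tuple is asymptotically independent of $(M,Z_i)$, so $I(M;Z_i)\gtrsim R$. Thus $k\lesssim H(\Gamma,Z_1,\dots,Z_k\mid M)\lesssim1+k(1-R)$, and again $R\le1/k$. Either bound implies the bound for setting $\U$.

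\subsection*{Part (b)}

Put $j=k-4$. Give chains $5,\dots,k$ one spare edge, and add $v_i\to u_{i+1}$ for $5\le i<k$. Add also the edges
\[
s\to u_1,u_2,c_2;\qquad a_1\to u_3;\qquad v_2,v_3\to u_5;\qquad v_k\to c_1,u_4;\qquad v_1,a_3,a_4,v_4\to t .
\]

\emph{Achievability.} Use block length $2j$. Each of the last $j$ chains diverts two symbols to the spare edge. This frees a route for two symbols from $u_5$ to $v_k$. The first four chains forward all their symbols except one each, say $b_1,\dots,b_4$. In that position their middle edges carry
\[
z_1=b_1+M,\qquad z_2=b_2+M,\qquad z_3=b_3+b_1,\qquad z_4=b_4+z_3 .
\]
The freed route takes $z_2$ to $c_1$ and $z_3$ to $u_4$. The destination $q$ receives $z_1-z_2=b_1-b_2$, $z_2-M=b_2$, $z_3$ and $z_4$, which determine $b_1,\dots,b_4$. The destination $t$ computes $M=z_1-z_4+b_3+b_4$. Hence $R^*\ge1/(2j)$.

\emph{Upper bound.} Put $B=(B_1,\dots,B_4)$ and $O=(O_5,\dots,O_k)$. The view of $t$ is a function of $(Z_1,B_3,B_4,Z_4)$. The tight cut $S=\{q,s,v_4,c_4\}$ shows that $v_4\notin X^*$. So Claim \ref{cl:x} gives $H(Z_4\mid W)\approx0$, as well as $H(O_i\mid W)\approx0$ for every $i$. We prove three estimates, the first two for each $i\ge5$.

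\begin{enumerate}[(i)]
\item $H(Z_i\mid W)\gtrsim R$.

Decoding at $t$ requires $H(Z_1\mid W)\gtrsim R$. Apply Lemma \ref{lem:invert} to the tight cut $T=\{p,t,a_1,a_2,a_3,u_1,u_2,u_3\}$, with $C=\{v_1,c_1\}$. It gives $H(Z_1\mid O_1,Z_k)\approx0$, so $H(Z_k\mid W)\gtrsim R$. Finally, $Z_k$ is a function of $(W,Z_i)$.

\item $I(B;Z_i)\gtrsim R$.

The signal $Z_1$ lies on a tight cut and is a function of $(B_1,M)$. Hence
\[
I(M;Z_1,B_3,B_4)\le I(M;Z_1)+I(M,B_1;B_3,B_4)\approx0 .
\]
Also, $I(M;Z_4\mid B)\le H(Z_4\mid W)\approx0$, and $Z_4$ is a function of $(B_4,Z_k)$. Therefore
\[
R\lesssim I(M;Z_4\mid Z_1,B_3,B_4)\le I(M,B;Z_4\mid B_4)\approx I(B;Z_4\mid B_4)\le I(B;Z_k).
\]
Now $Z_k$ is a function of $Z_i$ and $(B_{i+1},\dots,B_k)$, and this tuple is asymptotically independent of $(B,Z_i)$. So $I(B;Z_k)\lesssim I(B;Z_i)$.

\item $H(O\mid B)\gtrsim j$.

The tight cut $S=\{q,s,v_2,c_2,v_3,c_3\}$ gives $H(O\mid Z_2,Z_3)\approx j$. The tuple $O$ is a function of $(Z_2,Z_3,B_5,\dots,B_k)$, while $(Z_2,Z_3)$ is a function of $(B,M)$. Thus
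\[
I(O;B,M\mid Z_2,Z_3)\le I(B_5,\dots,B_k;B,M)\approx0,
\]
and $H(O\mid B)\ge H(O\mid B,M)\approx j$.
\end{enumerate}

Both $B$ and $\Gamma$ are functions of $W$. So (i) and (ii) give, for $i\ge5$,
\begin{align*}
H(O_i\mid\Gamma,B)&\approx I(O_i;W\mid\Gamma,B)\le I(Z_i;W\mid B)\\
&=H(Z_i)-I(B;Z_i)-H(Z_i\mid W)\lesssim1-2R .
\end{align*}
By (iii), $j\lesssim H(\Gamma)+\sum_{i\ge5}H(O_i\mid\Gamma,B)\lesssim1+j(1-2R)$. Hence $R\le1/(2j)$. \qed

\end{document}
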